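# The Order of Recycled Curvature: BFGS Holonomy and Optimal One-Gradient Tracking of Proximal Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the proximal subproblems
$$\min_{x\in\mathbb R^n}\ \gamma f(x)+\tfrac12\|x-z_k\|^2,$$
where the smooth convex function $f$ is fixed, the center $z_k$ moves by at most $h$ per step, and each center receives one new gradient. A predictor with exact Hessians has error $O(h^2)$. We ask whether curvature recycled from earlier subproblems has the same order.

For full-memory BFGS and $n\ge2$, it does if and only if $f$ is quadratic. Every other $f$ admits a closed curve around which the update has nonzero holonomy. Along this curve the model grows to size $1/h$ and the mean error is of order $h$.

A shifted symmetric-rank-one update restores second order. If the subproblem Hessian is $M$-Lipschitz, its long-run mean error is at most $nMh^2/(1-nMh)$ for arbitrary center motion. A lower bound for all randomized one-gradient methods shows that $nMh^2$ is optimal up to an absolute constant. As a consequence, Douglas–Rachford splitting with capped steps has summable proximal errors at one gradient per iteration, without strong convexity.

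## 1. Introduction

Douglas–Rachford splitting (DRS) minimizes $f+g$ by the iteration
$$p_k=P_{\gamma f}z_k,\qquad z_{k+1}=z_k+2\alpha\bigl(P_{\gamma g}(2p_k-z_k)-p_k\bigr),$$
where $P$ denotes the proximal map. When $\nabla f$ is expensive, most of the work goes into $p_k$.

Maharramov's curvature-recycling method [1] uses the fact that all these subproblems have the same Hessian field. It keeps one quasi-Newton model across the centers and uses it to move the previous approximation before any new gradient is computed. The fastest variant tested in [1, §7.2] spends one gradient per center.

The motivation is [1, Proposition 4.2]: with the exact Hessian, a center displacement of size $h$ leaves an error $O(h^2)$. Simply reusing the previous proximal point leaves an error of at most $h$. This suggests a question.

> What is the order of the predictor when its curvature comes only from its own past secants?

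The Hessian changes by $O(h)$ per step, so one might expect a persistent model to follow it. However, each secant measures only one direction, and the centers dictate that direction.

We prove four results.

1. **BFGS is second order only for quadratics** (Theorem 3.1). For every nonquadratic convex $C^2$ function with bounded Hessian in dimension $n\ge2$, and for every initialization, some bounded center sequence gives full-memory BFGS a mean error of at least $ch$.
2. **A shifted symmetric-rank-one (SR1) update is second order** (Theorem 4.1). Its long-run mean error is at most $nMh^2/(1-nMh)$. This bound does not involve the condition number or any smoothness of the center path.
3. **The factor $n$ is necessary** (Theorem 5.1). Every one-gradient method has worst-case mean error at least $c\,nMh^2$, even with randomization and unlimited memory.
4. **One gradient per DRS iteration suffices** (Theorem 6.1). With a cap on the outer step, the proximal errors are summable. The strong convexity, small-gain condition, and fallback steps of [1, Theorem 3.1] are replaced by Lipschitz continuity of the Hessian.

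Three bodies of work are closest. In time-varying optimization, $O(h^2)$ tracking is obtained from Hessians [2] or, without Hessians, by extrapolating a path that is smooth in time [3, 4]. If only the step lengths of the path are bounded, first-order methods have a tight order-$h$ bound in infinite dimension [5]. Our second and third results give the finite-dimensional rate when the curvature is shared. Secant updates also have a long history in continuation methods [6, Ch. 7].

Classical BFGS theory controls the model when the secants deviate summably from one fixed matrix [7, 8]. Reductions to two variables go back at least to Powell [9]. Counterexamples such as [10, 11] construct a special objective. We also prescribe the iterates first, as in [10], but we then fit only the centers. This allows the objective to be arbitrary.

The shifted SR1 update is not new. Up to a factor of two in the shift, both the update and its trace identity are due to Wang, Fadili, and Ochs [12], who built on the correction strategy of Rodomanov and Nesterov [13] and treated a fixed objective. Our contribution is its analysis for a moving target and the matching lower bound. Mokhtari and Patitucci [14] maintain a model with error proportional to dimension times step length, using additional finite-difference probes. No probes are allowed here.

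Section 2 defines the methods. Sections 3–6 prove the four results in order, and Section 7 states their limits.

## 2. One-gradient trackers

### 2.1. Notation

Throughout, $f:\mathbb R^n\to\mathbb R$ is convex and $C^2$, with $\nabla^2f\preceq\beta I$. We call $f$ quadratic if its Hessian is constant. Fix $\gamma>0$ and set
$$\Phi(x):=\gamma f(x)+\tfrac12\|x\|^2,\qquad G(x):=\nabla^2\Phi(x),\qquad L:=1+\gamma\beta .$$
Then $I\preceq G(x)\preceq LI$, and $p_k=P_{\gamma f}z_k$ solves $\nabla\Phi(p_k)=z_k$.

A *one-gradient tracker* starts from $x_0$ and $z_0:=\nabla\Phi(x_0)$. At step $k\ge1$ it receives $z_k$, outputs $x_k$, and then receives $f(x_k)$ and $\nabla f(x_k)$. The centers are *$h$-slow* if $\|z_k-z_{k-1}\|\le h$ for all $k$. The errors are
$$E_k:=\|x_k-p_k\|,\qquad \bar E_N:=\frac1N\sum_{k=1}^NE_k .$$

Define the secant pair, the transported residual, and the new residual by
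$$s_k:=x_k-x_{k-1},\qquad y_k:=\nabla\Phi(x_k)-\nabla\Phi(x_{k-1}),$$
$$\bar r_k:=\nabla\Phi(x_{k-1})-z_k,\qquad r_k:=\nabla\Phi(x_k)-z_k .$$
Then $r_0=0$ and
$$z_k-z_{k-1}=y_k-r_k+r_{k-1},\qquad \|r_k\|/L\le E_k\le\|r_k\|. \tag{2.1}$$

Both trackers below take the undamped transported step of [1] with a model $B_k\succ0$. Thus
$$B_ks_k=-\bar r_k,\qquad r_k=y_k-B_ks_k . \tag{2.2}$$

For comparison, suppose that $G$ is $M$-Lipschitz in the operator norm and that $B_k=G(x_{k-1})$. Then $\|r_k\|\le\frac M2(\|r_{k-1}\|+h)^2$. If $Mh\le1/4$, induction gives $E_k\le\|r_k\|\le Mh^2$.

### 2.2. The BFGS tracker

Choose $B_1\succ0$. After the step (2.2), set
$$B_{k+1}=B_k-\frac{B_ks_ks_k^\top B_k}{\langle s_k,B_ks_k\rangle}+\frac{y_ky_k^\top}{\langle s_k,y_k\rangle}. \tag{2.3}$$
The update is skipped if $s_k=0$.

### 2.3. The shifted SR1 tracker

Assume that $G$ is $M$-Lipschitz.

**Algorithm 2.1.** Set $U_0=LI$. For $k=1,2,\dots$:

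1. Let $s_k$ minimize $\langle\bar r_k,s\rangle+\frac12\langle s,U_{k-1}s\rangle+\frac M6\|s\|^3$. Set $\lambda_k=\frac M2\|s_k\|$ and $B_k=U_{k-1}+\lambda_kI$.
2. Output $x_k=x_{k-1}+s_k$, evaluate $\nabla f(x_k)$, and form $r_k$.
3. Set $U_k=B_k+r_kr_k^\top/\langle r_k,s_k\rangle+\lambda_kI$, omitting the rank-one term if $r_k=0$.

The optimality condition in step 1 is $B_ks_k=-\bar r_k$. Solving it requires no call to $f$.

## 3. Full-memory BFGS is second order only for quadratics

**Theorem 3.1 (BFGS dichotomy).** *Let $n\ge2$, and run the BFGS tracker from any $x_0$ and any $B_1\succ0$.*

*(i) If $f$ is quadratic, then $\sum_kE_k^2<\infty$ for every $h$ and every $h$-slow center sequence.*

*(ii) If $f$ is not quadratic, there are $c,h_0>0$ with the following property. For every $h\in(0,h_0]$, some bounded $h$-slow center sequence gives*
$$\liminf_{N\to\infty}\bar E_N\ge ch,\qquad \liminf_{k\to\infty}\|B_k\|\ge c/h .$$

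For part (ii), we solve the update exactly for steps in a plane, find a closed curve on which it drifts, and construct centers that keep the tracker on that curve.

### 3.1. Proof step 1: an exact recursion for planar steps

Let $\mathcal P\subseteq\mathbb R^n$ be a two-dimensional subspace. Let $\Pi$ be its orthogonal projector and $J$ a quarter turn of $\mathcal P$.

**Lemma 3.2.** *Apply (2.3) to pairs with $s_k\in\mathcal P$, $y_k\in\mathbb R^n$, and $d_k:=\langle s_k,y_k\rangle>0$. Put*
$$\theta_k:=\langle y_k,s_{k+1}\rangle/d_k,\qquad \chi_k:=\langle Js_k,s_{k+1}\rangle .$$
*There are $\mu_k>0$ and $\xi_k\in\mathbb R^n$ with $\Pi\xi_k=Js_k$ such that*
$$B_{k+1}v=\frac{\langle y_k,v\rangle}{d_k}\,y_k+\frac{\langle\xi_k,v\rangle}{\mu_k}\,\xi_k\qquad(v\in\mathcal P) \tag{3.1}$$
*and*
$$\mu_{k+1}=\theta_k^2\mu_k+\frac{\chi_k^2}{d_k},\qquad \xi_{k+1}=\theta_k\xi_k-\frac{\chi_k}{d_k}\,y_k . \tag{3.2}$$
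*If $b^{-1}I\preceq B_1\preceq bI$, then $b^{-1}\|s_1\|^2\le\mu_1\le b\|s_1\|^2$ and $\|\xi_1\|\le b^2\|s_1\|$.*

*Proof.* Let $S_k$ be the sum of the first two terms in (2.3). We must show that $S_k$ agrees with $\xi_k\xi_k^\top/\mu_k$ on $\mathcal P$.

For $k=1$, put $v=Js_1$. We have $S_1s_1=0$, $\|S_1\|\le b$, and
$$\langle v,S_1v\rangle=\min_t\,\langle v-ts_1,B_1(v-ts_1)\rangle\in\bigl[b^{-1}\|s_1\|^2,\ b\|s_1\|^2\bigr].$$
The choices $\mu_1=\|s_1\|^4/\langle v,S_1v\rangle$ and $\xi_1=\mu_1S_1v/\|s_1\|^2$ have all the stated properties.

Suppose that (3.1) holds at index $k$. Then $B_{k+1}$ agrees on $\mathcal P$ with $uu^\top+ww^\top$, where $u=y_k/\sqrt{d_k}$ and $w=\xi_k/\sqrt{\mu_k}$. Set
$$u_0:=\langle u,s_{k+1}\rangle=\theta_k\sqrt{d_k},\qquad w_0:=\langle w,s_{k+1}\rangle=\chi_k/\sqrt{\mu_k}.$$
Thus $B_{k+1}s_{k+1}=u_0u+w_0w$ and $\langle s_{k+1},B_{k+1}s_{k+1}\rangle=u_0^2+w_0^2>0$. Expanding shows that $S_{k+1}$ agrees on $\mathcal P$ with
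$$\frac{(u_0w-w_0u)(u_0w-w_0u)^\top}{u_0^2+w_0^2}.$$
With the definitions (3.2),
$$u_0w-w_0u=\sqrt{d_k/\mu_k}\;\xi_{k+1},\qquad u_0^2+w_0^2=(d_k/\mu_k)\,\mu_{k+1}.$$
This gives (3.1) at index $k+1$.

Finally, $\Pi\xi_{k+1}$ and $Js_{k+1}$ are both orthogonal to $s_{k+1}$, and both have inner product $-\chi_k$ with $s_k$. They are therefore equal when the two steps are independent. When the steps are parallel, $\chi_k=0$ and $s_{k+1}=\theta_ks_k$, so they are again equal. ∎

### 3.2. Proof step 2: only quadratics have no holonomy

A *loop* is a smooth, periodic, unit-speed curve $X:\mathbb R\to\mathbb R^n$ contained in a two-dimensional affine plane. If its period is $\ell$, define
$$a(t):=\frac{\langle G(X)X',X''\rangle}{\langle G(X)X',X'\rangle},\qquad \operatorname{hol}(X):=\int_0^\ell a(t)\,dt . \tag{3.3}$$
Reversing the loop changes the sign of $\operatorname{hol}(X)$. For finely spaced points on $X$, the product of the factors $\theta_k$ over one lap will be close to $e^{\operatorname{hol}(X)}$.

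**Lemma 3.3.** *If $f$ is not quadratic, there is a loop with $X(0)=x_0$ and $\operatorname{hol}(X)<0$.*

*Proof.* Write $Q[e]:=\langle e,Qe\rangle$. Set $\omega(u,u):=0$ and, for $u\ne v$,
$$\omega(u,v):=\log\frac{G(v)[v-u]}{G(u)[v-u]}.$$
Then $\omega(v,u)=-\omega(u,v)$ and $|\omega|\le\log L$. Define
$$\Omega(u,v):=\omega(x_0,u)+\omega(u,v)+\omega(v,x_0).$$

Suppose that $\Omega$ vanishes identically. The field $K(u):=e^{-\omega(x_0,u)}G(u)$ then satisfies
$$K(u)[v-u]=K(v)[v-u],\qquad \|K(u)\|\le L^2 \tag{3.4}$$
for all $u,v$. Fix $u,v,e$, and put $w=u+te$ and $e_t=(w-v)/t$. By (3.4),
$$K(u)[e]-K(v)[e_t]=K(w)[e]-K(w)[e_t].$$
As $t\to\infty$ we have $e_t\to e$. The right-hand side tends to zero because $K$ is bounded. Hence $K$ is constant, and $G(x)=\lambda(x)G(x_0)$ for a scalar function $\lambda$.

After a linear change of variables, $G=\lambda I$. The mixed second derivatives of $\Phi$ vanish, so $\partial_i\Phi$ depends only on the $i$th coordinate. Then $\lambda=\partial_{11}\Phi=\partial_{22}\Phi$ depends only on the first coordinate and also only on the second. It is therefore constant, which contradicts the hypothesis.

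So $\Omega(u,v)\ne0$ for some $u,v$. For collinear points the sum defining $\Omega$ telescopes to zero. Hence $x_0,u,v$ form a nondegenerate triangle.

Traverse this triangle in that order, and round each corner smoothly by a convex arc within distance $\varepsilon$ of the vertex. Translate the resulting loop by at most $\varepsilon$ so that it passes through $x_0$. The straight parts contribute nothing to (3.3).

On the arc at a vertex $w$, we have $\int\|X''\|\,dt\le\pi$ and $G(X)=G(w)+o(1)$ as $\varepsilon\to0$. With $G$ frozen at $w$, the integrand is $\frac12\frac{d}{dt}\log G(w)[X']$. The arc therefore contributes
$$\tfrac12\log\frac{G(w)[e_+]}{G(w)[e_-]}+o(1),$$
where $e_-$ and $e_+$ are the incoming and outgoing unit directions. Grouping the six logarithms by sides gives
$$\operatorname{hol}(X)=-\tfrac12\Omega(u,v)+o(1).$$
Take $\varepsilon$ small and reverse the loop if necessary. ∎

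**Remark 3.4.** The identity in (3.4) says that $K$ is a Killing tensor of Euclidean space. For $f\in C^3$, integration by parts gives
$$\operatorname{hol}(X)=-\frac12\int_0^\ell\frac{D^3\Phi(X)[X',X',X']}{D^2\Phi(X)[X',X']}\,dt .$$
Lemma 3.3 is thus a global relative of the Maschke–Pick–Berwald characterization of quadrics by their cubic form [15].

### 3.3. Proof step 3: the model degenerates along the loop

Fix the loop of Lemma 3.3. Let $\mathcal P$ be the direction space of its plane, and let $\kappa:=\langle JX',X''\rangle$ be its signed curvature. Since the curve is closed, $\kappa\not\equiv0$.

For small $\tau>0$, prescribe
$$t_k:=k\tau,\qquad x_k:=X(t_k),$$
and generate $B_k$ from the resulting secants by (2.3). In the rest of this section, $c$ and $C$ are positive constants independent of $k$ and $\tau$. All $O$ and $o$ estimates refer to $\tau\to0$ and are uniform in the indices.

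**Lemma 3.5.** *For all small $\tau$ and all $k\ge1$,*
$$c\tau\le\|\xi_k\|\le C\tau,\qquad c\tau^3\le\mu_k\le C\bigl(\tau^2e^{-c\tau k}+\tau^3\bigr). \tag{3.5}$$

*Proof.* Evaluate $X$ and its derivatives at $t_k$. Taylor expansion and uniform continuity of $G$ on compact sets give
$$s_k=\tau X'+O(\tau^2),\qquad s_{k+1}-s_k=\tau^2X''+O(\tau^3),\qquad y_k=\tau G(X)X'+o(\tau).$$
In particular, $c\tau^2\le d_k\le C\tau^2$. Since $\theta_k-1=\langle y_k,s_{k+1}-s_k\rangle/d_k$ and $\chi_k=\langle Js_k,s_{k+1}-s_k\rangle$, we obtain
$$\theta_k=1+\tau a(t_k)+o(\tau),\qquad \chi_k=\tau^3\kappa(t_k)+O(\tau^4). \tag{3.6}$$

Let $\Theta_{j,k}:=\prod_{i=j}^{k-1}\theta_i$. Comparing the sum of the logarithms with the integral of the periodic function $a$ gives
$$\log\Theta_{j,k}=\tau(k-j)\bigl(\operatorname{hol}(X)/\ell+o(1)\bigr)+O(1).$$
Because $\operatorname{hol}(X)<0$, it follows that $\Theta_{j,k}\le Ce^{-c\tau(k-j)}$ for all $j\le k$. Also $\Theta_{j,k}\ge c$ whenever $\tau(k-j)\le2\ell$.

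Solving (3.2) gives
$$\xi_k=\Theta_{1,k}\,\xi_1-\sum_{j=1}^{k-1}\Theta_{j+1,k}\frac{\chi_j}{d_j}y_j,\qquad
\mu_k=\Theta_{1,k}^2\,\mu_1+\sum_{j=1}^{k-1}\Theta_{j+1,k}^2\frac{\chi_j^2}{d_j}.$$
The initial values are $O(\tau)$ and $O(\tau^2)$. The forcing terms are $O(\tau^2)$ and $O(\tau^4)$, and their weights sum to $O(1/\tau)$. This proves both upper bounds.

For the lower bounds, first $\|\xi_k\|\ge\|Js_k\|\ge c\tau$. If $\tau k\le2\ell$, the first term of $\mu_k$ is at least $c\tau^2$. Otherwise, the last $\lceil\ell/\tau\rceil$ terms of its sum contribute at least
$$c\tau^3\Bigl(\int_0^\ell\kappa^2\,dt-o(1)\Bigr).$$
This proves (3.5). ∎

### 3.4. Proof step 4: construction of the centers

*Proof of Theorem 3.1(ii).* Define
$$z_k:=\nabla\Phi(x_{k-1})+B_ks_k\qquad(k\ge1).$$
By (2.2) and induction, the BFGS tracker driven by these centers produces exactly the prescribed points and matrices. Equations (2.2) and (3.1) give
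$$r_{k+1}=(y_{k+1}-\theta_ky_k)-\frac{\chi_k}{\mu_k}\xi_k=-\frac{\chi_k}{\mu_k}\xi_k+o(\tau). \tag{3.7}$$
By (3.5) and (3.6), this is $O(\tau)$. Also $r_1=O(\tau)$. Hence the centers $z_k=\nabla\Phi(x_k)-r_k$ are bounded, and (2.1) gives $\|z_k-z_{k-1}\|\le C_1\tau$ for all $k$. Choose $\tau=h/C_1$.

For $k\ge C\tau^{-1}\log(1/\tau)$, (3.5) gives $\mu_k\le C\tau^3$. For these $k$, (3.7) yields
$$\|r_{k+1}\|\ge c\tau|\kappa(t_k)|-o(\tau).$$
The long-run average of $|\kappa(t_k)|$ is within $o(1)$ of $\ell^{-1}\int_0^\ell|\kappa|\,dt>0$. Since $E_k\ge\|r_k\|/L$, the bound on $\bar E_N$ follows for small $h$.

Taking $v=Js_k$ in (3.1) gives $\|B_{k+1}\|\ge\|s_k\|^2/\mu_k\ge c/\tau$ for the same $k$. ∎

*Proof of Theorem 3.1(i).* We use the classical projection argument; compare [7]. The matrix $G$ is constant. Put
$$F_k:=G^{1/2}B_k^{-1}G^{1/2}-I,\qquad u_k:=G^{1/2}s_k/\|G^{1/2}s_k\|,$$
with $u_k=0$ if $s_k=0$. The inverse form of (2.3) is
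$$F_{k+1}=(I-u_ku_k^\top)F_k(I-u_ku_k^\top).$$
The squared Frobenius norm decreases by at least $\|F_ku_k\|^2$, so $\sum_k\|F_ku_k\|^2<\infty$. The spectrum of $I+F_k$ stays in the smallest interval containing $1$ and the spectrum of $I+F_1$. Thus $B_k$ and $B_k^{-1}$ are bounded.

By (2.2), $r_k=B_kG^{-1/2}F_kG^{1/2}s_k$. Therefore
$$\|r_k\|\le C\|F_ku_k\|\,(\|r_{k-1}\|+h).$$
Since $\|F_ku_k\|\to0$, the residuals are bounded. The same inequality then shows that they are square summable. ∎

**Remark 3.6 (The centers move regularly).** By (3.2), (3.5), and (3.6), consecutive values of $\chi_k/\tau^3$, $\xi_k/\tau$, and $\tau^3/\mu_k$ differ by $O(\tau)$. Hence $r_k-r_{k-1}=o(\tau)$ for $k\ge3$. With $Z:=\nabla\Phi\circ X$, this gives
$$z_k=Z(t_k)+O(\tau),\qquad z_k-z_{k-1}=\tau Z'(t_k)+o(\tau).$$
The centers follow one fixed closed curve in both position and velocity. The loss of order occurs after $O(\log(1/h))$ laps.

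**Remark 3.7 (Replayed models).** The model in [1] is rebuilt at each step by replaying the stored pairs from a scalar matrix in a fixed positive spectral interval. Our pairs are prescribed, and our estimates depend on $B_1$ only through its spectral bounds. Part (ii) therefore also holds for that construction when all pairs are retained.

## 4. Second-order tracking with shifted SR1

**Theorem 4.1 (Mean error of the SR1 tracker).** *Assume that $G$ is $M$-Lipschitz and $nMh<1$. For every $h$-slow center sequence and every $N\ge1$, Algorithm 2.1 satisfies*
$$\bar E_N\le\frac{nMh^2+n(L-1)h/N}{1-nMh}.$$
*The centers may depend on the earlier outputs.*

A trace identity bounds the total relative error of the model. That alone is not sufficient, because a poor prediction lengthens the next step. The second part of the proof controls this feedback.

### 4.1. Proof step 1: the trace bounds the model errors

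Set $T_k:=\operatorname{tr}(U_k-I)$. Let $\nu_k:=\|r_k\|^2/|\langle r_k,s_k\rangle|$, with $\nu_k:=0$ if $r_k=0$. The following argument is that of [12].

**Lemma 4.2.** *Algorithm 2.1 is well defined and $U_k\succeq G(x_k)$. Moreover, $\langle r_k,s_k\rangle<0$ unless $r_k=0$, and*
$$T_k\ge0,\qquad \nu_k=T_{k-1}-T_k+nM\|s_k\|,\qquad \|r_k\|\le\nu_k\|s_k\|. \tag{4.1}$$

*Proof.* Assume that $U_{k-1}\succeq G(x_{k-1})$, which holds for $k=1$. The mean Hessian
$$\bar G_k:=\int_0^1G(x_{k-1}+ts_k)\,dt$$
is within $\lambda_k$ of both $G(x_{k-1})$ and $G(x_k)$. Hence $\Delta:=B_k-\bar G_k\succeq0$, and (2.2) gives $r_k=-\Delta s_k$.

If $r_k\ne0$, then $\langle r_k,s_k\rangle=-\langle s_k,\Delta s_k\rangle<0$. Cauchy–Schwarz gives $\Delta\succeq r_kr_k^\top/\langle s_k,\Delta s_k\rangle$. Whether or not $r_k=0$, we obtain
$$U_k\succeq\bar G_k+\lambda_kI\succeq G(x_k)\succeq I .$$
Taking traces in the update gives the identity in (4.1). The last inequality follows from $|\langle r_k,s_k\rangle|\le\|r_k\|\|s_k\|$. ∎

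### 4.2. Proof step 2: an energy inequality for a moving center

Let $\phi_k(x):=\Phi(x)-\langle z_k,x\rangle$ and
$$D_k:=\sqrt{2\bigl(\phi_k(x_k)-\phi_k(p_k)\bigr)} .$$
Since $\phi_k$ is $1$-strongly convex, $E_k\le D_k\le\|r_k\|$. In particular, $D_0=0$.

**Lemma 4.3.** *If $\|z_k-z_{k-1}\|\le h_k$, then*
$$D_k^2+\|s_k\|^2\le(D_{k-1}+h_k)^2, \tag{4.2}$$
$$D_k\le\nu_k(D_{k-1}+h_k-D_k), \tag{4.3}$$
$$h_kD_k+\tfrac12(D_k^2-D_{k-1}^2)\le h_k^2\nu_k . \tag{4.4}$$

*Proof.* Put $t=\|p_k-p_{k-1}\|$. Strong convexity of $\phi_{k-1}$ gives
$$\begin{aligned}
\phi_k(x_{k-1})-\phi_k(p_k)&=\phi_{k-1}(x_{k-1})-\phi_{k-1}(p_k)+\langle z_k-z_{k-1},p_k-x_{k-1}\rangle\\
&\le\tfrac12D_{k-1}^2-\tfrac12t^2+h_k(t+D_{k-1})\\
&\le\tfrac12(D_{k-1}+h_k)^2 .
\end{aligned}$$
Strong convexity of $\phi_k$ gives $\phi_k(x_{k-1})\ge\phi_k(x_k)-\langle r_k,s_k\rangle+\frac12\|s_k\|^2$. Combining these bounds with Lemma 4.2,
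$$D_k^2+2|\langle r_k,s_k\rangle|+\|s_k\|^2\le(D_{k-1}+h_k)^2 .$$
This proves (4.2). If $r_k=0$, then $D_k=\nu_k=0$ and the other two claims are immediate.

Otherwise, $|\langle r_k,s_k\rangle|\ge D_k^2/\nu_k$ and $\|s_k\|\ge D_k/\nu_k$. The left-hand side above is therefore at least $D_k^2(1+1/\nu_k)^2$, which gives (4.3). Finally,
$$2h_kD_k\le h_k^2\nu_k+\frac{D_k^2}{\nu_k}\le h_k^2\nu_k+D_k(D_{k-1}+h_k-D_k).$$
Using $D_kD_{k-1}\le\frac12(D_k^2+D_{k-1}^2)$ gives (4.4). ∎

### 4.3. Proof step 3: summation

We allow decreasing step bounds because Section 6 needs them.

**Lemma 4.4.** *Suppose that $\|z_k-z_{k-1}\|\le h_k$, where $h_1\ge h_2\ge\dots>0$. Set $Q_N:=\sum_{k\le N}h_k^2$ and $V_N:=\sum_{k\le N}h_k\nu_k$. Then*
$$\tfrac12D_N^2+\sum_{k\le N}h_kD_k\le h_1V_N, \tag{4.5}$$
$$V_N\le h_1T_0+nM\sqrt{Q_N(Q_N+2h_1V_N)} . \tag{4.6}$$

*Proof.* Summing (4.4) gives (4.5). Summing (4.2) and using $h_k\le h_{k-1}$ gives
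$$\sum_{k\le N}\|s_k\|^2\le Q_N+2\sum_{k\le N}h_kD_{k-1}\le Q_N+2h_1V_N .$$
Since $T_k\ge0$ and $h_k$ is nonincreasing, $\sum_{k\le N}h_k(T_{k-1}-T_k)\le h_1T_0$. Multiply the identity in (4.1) by $h_k$, sum, and apply Cauchy–Schwarz. This gives (4.6). ∎

*Proof of Theorem 4.1.* Take $h_k=h$. The square root in (4.6) is at most $Nh^2+hV_N$. Hence
$$(1-nMh)V_N\le hT_0+nMNh^2 .$$
By (4.5), $\sum_{k\le N}E_k\le V_N$. Finally, $T_0=n(L-1)$. ∎

## 5. The dimension factor is necessary

**Theorem 5.1 (Lower bound for all trackers).** *There is an absolute constant $c>0$ with the following property. Let $N\ge n\ge48$ and $M,h>0$ with $nMh\le1$. For every deterministic or randomized one-gradient tracker, there are*

- *a smooth convex $f$ for which $I\preceq G\preceq3I$ and $G$ is $M$-Lipschitz, and*
- *an $h$-slow center sequence fixed in advance,*

*such that $\mathbb E\,\bar E_N\ge c\,nMh^2$.*

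We place independent random curvature in disjoint balls whose radius is proportional to $nh$. The centers leave each ball before its curvature can be learned. The proof must also account for trackers that explore a ball early.

### 5.1. Proof step 1: adaptive queries to a random reflection

Let $\mathcal V$ be a Euclidean space of even dimension. A *random reflection* of $\mathcal V$ is a symmetric map $\Gamma$ with $\Gamma^2=I$ and $\operatorname{tr}\Gamma=0$, drawn from the unique law invariant under orthogonal conjugation. The next lemma is a standard type of invariance argument for matrix-vector queries; compare [16].

**Lemma 5.2.** *Suppose that $\Gamma v_1,\dots,\Gamma v_t$ are observed, where each $v_i$ depends only on earlier observations and on randomness independent of $\Gamma$. Let $W$ be the span of all $v_i$ and $\Gamma v_i$. Then $W$ is $\Gamma$-invariant, and the observations determine $\Gamma|_W$. Conditionally on them, $\Gamma|_{W^\perp}$ is a random reflection of $W^\perp$.*

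*Proof.* Only the component of a query in the current $W^\perp$ carries information. By induction, it suffices to treat one fixed query $v\ne0$.

Almost surely $\Gamma v\ne\pm v$. The map $\Gamma$ exchanges $v$ and $\Gamma v$, so it preserves their span and has trace zero there. It therefore has trace zero on the orthogonal complement.

The conditional law of $\Gamma$ given $\Gamma v$ is invariant under conjugation by orthogonal maps that fix $v$ and $\Gamma v$. Uniqueness of the invariant law on the complement proves the claim. ∎

### 5.2. Proof step 2: a random instance

After a translation, assume $x_0=0$. Fix a smooth $\eta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. For a symmetric $\Gamma$ with $\|\Gamma\|\le1$, let
$$\psi_\Gamma(v):=\tfrac12\eta(\|v\|^2)\langle v,\Gamma v\rangle .$$
By the chain rule, the second and third derivatives of $\psi_\Gamma$ are bounded in operator norm by an absolute constant $C_0\ge1$. Set
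$$q:=\lfloor n/12\rfloor,\qquad R:=qh/4,\qquad \varepsilon:=MR/C_0,\qquad m:=\lfloor N/(3q+1)\rfloor .$$
Then $R\ge h$, $\varepsilon\le MR\le1$, and $m\ge N/(8q)$.

Fix a subspace $\mathcal V$ of dimension $12q$. Let $\Gamma_1,\dots,\Gamma_m$ be independent random reflections of $\mathcal V$, extended by zero. With $b_j:=(4j-2)Re_1$, define
$$\Phi(x):=\|x\|^2+\varepsilon R^2\sum_{j=1}^m\psi_{\Gamma_j}\Bigl(\frac{x-b_j}{R}\Bigr).$$
The $j$th summand is supported in the ball $\mathcal B_j$ of radius $R$ about $b_j$. These balls are disjoint. Thus $I\preceq G\preceq3I$, the field $G$ is $M$-Lipschitz, and $f=(\Phi-\frac12\|\cdot\|^2)/\gamma$ is convex.

The centers are $z_k=2\zeta_k$, with $\zeta_0=0$. In phase $j=1,\dots,m$, the point $\zeta_k$ makes the following $3q+1$ moves.

1. It travels from $b_j-2Re_1$ to $b_j$ in $q$ equal steps.
2. It visits $q$ *test points* $b_j+\frac h4u$, each with a new independent uniform unit vector $u\in\mathcal V$.
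3. It returns to $b_j$ in one step and travels to $b_j+2Re_1$ in $q$ equal steps.

After phase $m$ it stays fixed. Each move has length at most $h/2$, so the centers are $h$-slow.

### 5.3. Proof step 3: the cost of each ball

*Proof of Theorem 5.1.* The oracle answer at $x\in\mathcal B_j$ is determined by $x$ and $\Gamma_j(x-b_j)$. We reveal this product to the tracker. Answers outside the balls carry no information about the reflections.

Call step $k$ an *early visit* to $\mathcal B_j$ if it precedes phase $j$ and $x_k\in\mathcal B_j$. Let $Y_j$ be the sum of $E_k$ over the early visits to $\mathcal B_j$ and the test steps of phase $j$. Condition on the history before phase $j$.

*Case 1: more than $q$ early visits.* At each of them, $\|\zeta_k-b_j\|\ge2R$. The gradient of the $j$th perturbation is $1$-Lipschitz and vanishes at $b_j$. Hence
$$\|r_k\|\ge2\|x_k-\zeta_k\|-R\ge R .$$
By (2.1), $E_k\ge h/3$. Thus $Y_j\ge qh/3$.

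*Case 2: at most $q$ early visits.* Before any test step of phase $j$, at most $3q$ products with $\Gamma_j$ have been revealed. The subspace $W$ of Lemma 5.2 then has dimension at most $6q$. Let $u_\perp$ be the component of the test vector $u$ orthogonal to $W$.

The proximal point at this step is
$$p_k=b_j+\frac h2(2I+\varepsilon\Gamma_j)^{-1}u=b_j+\frac{h\,(2u-\varepsilon\Gamma_ju)}{2(4-\varepsilon^2)} .$$
Indeed, this point lies within $h/2\le R/2$ of $b_j$, where $\nabla\Phi(x)=2x+\varepsilon\Gamma_j(x-b_j)$.

Condition further on everything known when $x_k$ is chosen, including $u$ and the tracker's random seed. By Lemma 5.2, $p_k$ is a known vector plus a symmetrically distributed vector of norm at least $\varepsilon h\|u_\perp\|/8$. By the triangle inequality, the conditional mean of $E_k$ is at least this quantity.

Since $u$ is independent of $W$,
$$\mathbb E\|u_\perp\|\ge\mathbb E\|u_\perp\|^2\ge\tfrac12 .$$
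Each of the $q$ tests therefore has mean error at least $\varepsilon h/16$.

Together, the two cases give $\mathbb EY_j\ge q\varepsilon h/16$. Each step enters at most two of the sums $Y_j$, once as a test and once as an early visit. Hence
$$\mathbb E\,\bar E_N\ge\frac{mq\varepsilon h}{32N}\ge\frac{\varepsilon h}{256}=\frac{qMh^2}{1024\,C_0}.$$
We have $q\ge n/24$. Some realization of the reflections and test vectors attains at least this average. ∎

## 6. DRS with one gradient per iteration

Classical inexact DRS theory asks for summable proximal errors [17]. Second-order tracking provides them when the centers move within a square-summable budget. Such a budget still allows infinite total travel.

Let $g$ be proper, closed, and convex. Fix $\alpha\in(0,1]$ and $h_1>0$, and put $h_k:=h_1k^{-2/3}$. Compute $x_k$ by Algorithm 2.1. For $k\ge0$, set $y_k^g:=P_{\gamma g}(2x_k-z_k)$ and
$$z_{k+1}=z_k+2\alpha_k(y_k^g-x_k),\qquad \alpha_k:=\min\Bigl\{\alpha,\ \frac{h_{k+1}}{2\|y_k^g-x_k\|}\Bigr\}. \tag{6.1}$$
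If $y_k^g=x_k$, take $\alpha_k=\alpha$.

**Theorem 6.1 (Global convergence).** *Assume that $G$ is $M$-Lipschitz and that $f+g$ has a minimizer. For every $x_0$ and $\gamma$, the iteration (6.1) satisfies $\sum_kE_k<\infty$.*

*(i) If $\alpha<1$, then $x_k$ converges to a minimizer.*

*(ii) Suppose that $f$ is $\sigma$-strongly convex. Let $x_\star$ be the minimizer of $f+g$, and set*
$$\delta:=\max\Bigl\{\frac{\gamma\beta-1}{\gamma\beta+1},\ \frac{1-\gamma\sigma}{1+\gamma\sigma}\Bigr\}.$$
*Then $\alpha_k=\alpha$ eventually, and*
$$\limsup_{k\to\infty}\|x_k-x_\star\|^{1/k}\le1-\alpha+\alpha\delta .$$
*Moreover, $\sum_k\nu_k<\infty$, and $E_k\le2\nu_k\|x_{k-1}-p_k\|$ for all large $k$.*

The rate in (ii) is the Giselsson–Boyd bound for exact DRS [18]. The last assertion is the superlinear reduction that [1, Theorem 4.1] obtains under a transported Dennis–Moré hypothesis. No such hypothesis is needed here.

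### 6.1. Proof step 1: the errors are summable

The sums $Q_N$ are bounded. By (4.6), the sums $V_N$ are bounded by some $V$. By (4.5), the sequence $D_k$ is bounded.

Divide (4.4) by $h_k$ and sum by parts:
$$\sum_{k\le N}D_k\le V+\frac12\sum_{k<N}D_k^2\Bigl(\frac1{h_{k+1}}-\frac1{h_k}\Bigr).$$
The differences $1/h_{k+1}-1/h_k$ tend to zero. All but finitely many terms of the last sum are therefore at most $D_k$, and they can be absorbed on the left. Thus $\sum_kE_k\le\sum_kD_k<\infty$.

### 6.2. Proof step 2: convergence of the outer iteration

Let $\mathcal R:=(2P_{\gamma g}-I)(2P_{\gamma f}-I)$. This map is nonexpansive and has a fixed point $z_\star$. The map $P_{\gamma f}$ sends every fixed point to a minimizer [1, Appendix B]. Iteration (6.1) can be written as
$$z_{k+1}=z_k+\alpha_k(\mathcal Rz_k+e_k-z_k),\qquad \|e_k\|\le2D_k . \tag{6.2}$$

With $A_k:=\|z_k-z_\star\|$, it follows that
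$$A_{k+1}\le A_k+2D_k,\qquad \|y_k^g-x_k\|\le A_k+D_k .$$
Both $A_k$ and $\|y_k^g-x_k\|$ are therefore bounded. Hence $\alpha_k\ge c(k+1)^{-2/3}$ for some $c>0$.

We use the inexact Krasnosel'skii–Mann theorem [19, Lemma 5.1]. For a nonexpansive map on $\mathbb R^n$ with a fixed point, it states that (6.2) converges to a fixed point whenever
$$\alpha_k\in(0,1),\qquad \sum_k\alpha_k(1-\alpha_k)=\infty,\qquad \sum_k\alpha_k\|e_k\|<\infty .$$
These conditions hold if $\alpha<1$. Since $E_k\to0$, part (i) follows.

### 6.3. Proof step 3: the strongly convex rate

Under the assumptions of (ii), $\mathcal R$ is $\delta$-Lipschitz [18]. Hence
$$A_{k+1}\le\bigl(1-\alpha_k(1-\delta)\bigr)A_k+2D_k . \tag{6.3}$$
Summation gives $\sum_k\alpha_kA_k<\infty$. The increments $\|z_{k+1}-z_k\|\le2\alpha_k(A_k+D_k)$ are therefore summable.

Apply Lemma 4.3 with the actual increments in place of $h_k$. Inequality (4.2) gives $\sum_k\|s_k\|<\infty$, and then (4.1) gives $\sum_k\nu_k<\infty$. Also
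$$E_k\le\nu_k\|s_k\|\le\nu_k\bigl(E_k+\|x_{k-1}-p_k\|\bigr).$$
This proves the last assertion of (ii).

Inequality (4.3) gives
$$D_{k+1}\le\nu_{k+1}(3D_k+2\alpha_kA_k).$$
Fix $\delta'\in(\delta,1)$ and put $W_k:=A_k+4D_k/\delta'$. Since $\nu_k\to0$, this bound and (6.3) give, for all large $k$,
$$W_{k+1}\le\bigl(1-\alpha_k(1-\delta')\bigr)A_k+4D_k\le\bigl(1-\alpha_k(1-\delta')\bigr)W_k .$$
Thus $W_k\le Ce^{-ck^{1/3}}=o(h_{k+1})$, and the cap in (6.1) is eventually inactive. From then on, $W_{k+1}\le(1-\alpha+\alpha\delta')W_k$.

Finally, $\|x_k-x_\star\|\le W_k$. Letting $\delta'\downarrow\delta$ completes the proof of Theorem 6.1. ∎

## 7. Scope of the results

Theorem 3.1 is a worst-case statement about the undamped predictor without fallback steps. Its centers depend on $h$ and on the initial model. DRS generates them if the nonsmooth term moves slowly: at step $k$, take the indicator of the point $x_k+(z_{k+1}-z_k)/(2\alpha)$, as in [1, Remark 5.1].

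We have not shown that a fixed $g$ generates such centers. The theorem therefore does not contradict the convergence of the certified method in [1], and it does not decide the local BFGS question raised there.

Theorem 4.1 bounds the mean error rather than each individual error. Algorithm 2.1 needs upper bounds for $L$ and $M$, and it stores a dense matrix. We do not determine the order of limited-memory or spectrally safeguarded updates, and we report no experiments.

## 8. Conclusion

Shared curvature is enough to track a proximal point to second order with one gradient per step, however irregularly the center moves. The optimal long-run mean error is of order $nMh^2$, compared with the bound $Mh^2$ available from exact Hessians.

The choice of update decides whether this order is reached. Every secant retained by full-memory BFGS is exact, but the resulting model depends on the path along which the secants were collected. For every nonquadratic function, this dependence accumulates around some loop and reduces the predictor to first order. Shifted SR1 enlarges its upper model in proportion to the distance traveled and attains the optimal rate.

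## References

1. M. Maharramov, *Curvature recycling Douglas-Rachford splitting: transported quasi-Newton models for expensive smooth proximal subproblems*, arXiv:2607.22895, 2026.
2. A. Simonetto, A. Mokhtari, A. Koppel, G. Leus, and A. Ribeiro, *A class of prediction-correction methods for time-varying convex optimization*, arXiv:1509.05196.
3. N. Bastianello, R. Carli, and A. Simonetto, *Extrapolation-based prediction-correction methods for time-varying convex optimization*, arXiv:2004.11709.
4. T. Kamijima, N. Marumo, and A. Takeda, *A simple yet highly accurate prediction-correction algorithm for time-varying optimization*, arXiv:2504.05798.
5. L. Madden, S. Becker, and E. Dall'Anese, *Bounds for the tracking error of first-order online optimization methods*, arXiv:2003.02400.
6. E. L. Allgower and K. Georg, *Numerical Continuation Methods*, Springer, 1990.
7. J. E. Dennis and J. J. Moré, *A characterization of superlinear convergence and its application to quasi-Newton methods*, Math. Comp. 28 (1974).
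8. R. H. Byrd and J. Nocedal, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal. 26 (1989).
9. M. J. D. Powell, *How bad are the BFGS and DFP methods when the objective function is quadratic?*, Math. Program. 34 (1986).
10. Y.-H. Dai, *Convergence properties of the BFGS algorithm*, SIAM J. Optim. 13 (2002).
11. B. Liu, Z. Wang, Z. Wen, L. Zhang, and Y. Yuan, *On the nonconvergence of the DFP method*, arXiv:2608.21708.
12. S. Wang, J. Fadili, and P. Ochs, *Global non-asymptotic super-linear convergence rates of regularized proximal quasi-Newton methods on non-smooth composite problems*, arXiv:2410.11676.
13. A. Rodomanov and Y. Nesterov, *Greedy quasi-Newton methods with explicit superlinear convergence*, SIAM J. Optim. 31 (2021).
14. A. Mokhtari and F. Patitucci, *Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse*, arXiv:2610.40608.
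15. K. Nomizu and T. Sasaki, *Affine Differential Geometry*, Cambridge University Press, 1994.
16. M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, STOC 2018.
17. J. Eckstein and D. P. Bertsekas, *On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators*, Math. Program. 55 (1992).
18. P. Giselsson and S. Boyd, *Linear convergence and metric selection for Douglas–Rachford splitting and ADMM*, IEEE Trans. Automat. Control 62 (2017).
19. P. L. Combettes, *Solving monotone inclusions via compositions of nonexpansive averaged operators*, Optimization 53 (2004).
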